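# EXACT CONDITIONAL INFERENCE IN INSTRUMENTAL VARIABLES MODELS WITHOUT NORMALITY OR HOMOSKEDASTICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The leading tests that are robust to weak instruments and efficient with strong ones rest on a property of the Gaussian model: the standardized sample moment is standard normal and independent of the first-stage information. This paper shows that the property can be made to hold exactly, at every sample size, whenever the observations are independent and the moment function has a known bound. A randomized algorithm returns a vector and a subsample. Under the null hypothesis, the vector is exactly standard normal and exactly independent of the entire subsample. Yet the vector is asymptotically equal to the Studentized moment of the full sample, and the subsample omits only slightly more than $n^{1/2}$ observations. Consequently, the conditional likelihood ratio test and other conditional tests have exactly similar versions with unchanged asymptotic power. The model may be nonlinear, and the first stage and heteroskedasticity are unrestricted. In quantile IV models, exactness requires no further assumptions. Lower bounds show that the number of omitted observations and the resulting error in the conditioning statistic cannot be improved in order.

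Key Words: Weak instruments, similar tests, conditional likelihood ratio test, sample splitting

JEL Listing: C12, C14, C26

## 1. INTRODUCTION

Inference in instrumental variables (IV) models is usually justified by asymptotic arguments, which can be poor guides when the instruments are weak. Horowitz (2018) asks what can be guaranteed at a given sample size $n$ in a possibly nonlinear mean or quantile IV model with unknown heteroskedasticity. He proposes a non-Studentized Anderson-Rubin (1949) (AR) test and bounds its error in rejection probability (ERP), the gap between its true and nominal levels. The bound decreases no faster than $n^{-1/2}$. He notes two things that his method does not supply: a known exact size and the optimality properties of certain other tests. The present paper obtains both when the moment function is bounded. Under his tail assumption, it obtains the second with an ERP that is almost exponentially small.

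One stream of earlier research obtains exact tests from strong assumptions. With normal errors of known covariance, the standardized moment $S$ is independent of a statistic $T$ that measures instrument strength. Conditioning on $T$ gives the conditional likelihood ratio (CLR) test of Moreira (2003) and the optimal tests of Andrews, Moreira, and Stock (2006). The extensions of Kleibergen (2005) and Andrews and Mikusheva (2016) to general moment conditions are asymptotic. Imbens and Rosenbaum (2005), Andrews and Marmer (2008), and Tuvaandorj (2024) obtain exact tests when the instruments are independent of the error. Chernozhukov, Hansen, and Jansson (2009) do so in quantile models. These exact tests are of the AR type and do not use an estimated first stage. Tuvaandorj's permutation CLR test is justified asymptotically.

A second stream works with inequalities. Fang and Koike (2024) and Naumov, Samsonov, Spokoiny, and Ulyanov (2026) sharpen the normal approximation for quadratic statistics. Romano and Wolf (2000), Derumigny, Girard, and Guyonvarch (2025), Ming et al. (2026), and Martinez-Taboada and Ramdas (2026) give asymptotically efficient intervals for means or regression coefficients whose coverage is at least nominal. These results do not provide the exact independence on which conditioning relies.

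A third stream creates independence. Sample splitting does so without distributional assumptions (see Dufour and Jasiak 2001 for IV models), but observations used for the first stage are lost to the test. Data fission and thinning (Leiner et al. 2021, Dharamshi et al. 2023) divide the information more flexibly within known families of distributions.

Here we split the data so that both parts are asymptotically of full size. One part is a vector $S^*$ that is close to the Studentized moment of all $n$ observations. The other is a subsample that contains almost all of them. The results are as follows.

1. If the moment function is bounded, then under the null hypothesis $S^*$ is exactly standard normal and exactly independent of the subsample, for every $n$ and every number of instruments (Theorem 3.1).
2. Every conditional test computed from the two parts is therefore exactly similar. Its rejection probability equals $\alpha$ under every null distribution.
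3. The exact AR, score, and CLR tests reach the same decisions as their conventional versions with probability approaching 1. This holds under the null and local alternatives, whatever the strength of the instruments (Corollary 3.1).
4. For any $a_n\to\infty$, it suffices to discard $O_p(a_nn^{1/2})$ observations and to perturb $T$ by $O_p(a_nn^{-1/4})$. Neither is possible in general with bounded $a_n$ (Theorem 5.1).

Several ingredients have antecedents. Multiplying a density by a linear function with a mean-zero coefficient is the basic step of stochastic localization (Eldan 2013) and of betting tests. Liu, Sah, and Sawhney (2021) construct a different random walk that preserves a normal law. Dwivedi et al. (2019) use sequential thinning to control discrepancy. The density used below is a radial version of Huber's (1964), and analytic continuation in a nuisance parameter is a method of Linnik (1968). The new element is a rejection step that makes the walk independent of the retained data.

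Section 2 describes the models and the method, and Section 3 states the main results. Section 4 treats functional conditioning statistics and exogenous covariates. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the appendix, Section 7.

## 2. THE MODELS, HYPOTHESES, AND METHOD

### 2.1 *The Models and Hypotheses*

The data are $O_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, where $Z_i$ is a $q\times1$ vector of instruments. The mean and quantile IV models are

(2.1) $\quad Y=g(X,\theta)+U;\qquad E(U\mid Z)=0\quad\text{or}\quad P(U\le0\mid Z)=a,$

where $g$ is known. The null hypothesis is $H_0:\theta=\theta_0$. In the two models, respectively, define

$$\xi_i=Z_i[Y_i-g(X_i,\theta_0)]\qquad\text{and}\qquad \xi_i=Z_i\{1[Y_i\le g(X_i,\theta_0)]-a\}.$$

The only implication of $H_0$ that is used is $E\xi_i=0$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\mathcal N$ is a $N(0,I_q)$ random vector.

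### 2.2 *Test Statistics*

Let $v_i=v(O_i)$ be a vector that carries first-stage information, such as $Z_iX_i$ in a linear model with scalar $X$. Let $\Omega$ be the covariance matrix of $(\xi',v')'$, with blocks $\Sigma=\operatorname{cov}(\xi)$, $\Gamma=\operatorname{cov}(v,\xi)$, and $\Omega_{vv}$. Bars and hats denote sample means and covariances. Define

(2.2) $\quad S_n=n^{1/2}\hat\Sigma^{-1/2}\bar\xi,\qquad T_n=n^{1/2}(\bar v-\hat\Gamma\hat\Sigma^{-1}\bar\xi).$

Statistics are given arbitrary fixed values when they are undefined. A *conditional test* rejects with probability $\varphi(S_n,T_n,\hat\Omega)$, where $E\varphi(\mathcal N,t,\Omega)=\alpha$ for all $t$ and $\Omega$.

For scalar $\theta$ and $v\in\mathbb R^q$, let $\nu$ be the unit vector in the direction of $\hat\Sigma^{-1/2}T_n$, and let $\tau=T_n'(\hat\Omega_{vv}-\hat\Gamma\hat\Sigma^{-1}\hat\Gamma')^{-1}T_n$. The heteroskedasticity-robust AR, score, and CLR statistics (Kleibergen 2005) are

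(2.3) $\quad AR=|S_n|^2,\qquad LM=(\nu'S_n)^2,\qquad LR=\tfrac12\{AR-\tau+[(AR-\tau)^2+4\tau LM]^{1/2}\}.$

Their $p$-values are computed by replacing $S_n$ with $\mathcal N$ and holding $(\nu,\tau)$ fixed.

### 2.3 *The Test Procedure*

Choose $b>0$ and $L\ge1$. Put $m=4L^2b^2$ and $\tilde\xi_i=\xi_i1(|\xi_i|\le b)$. For $x\in\mathbb R^q$, define

$$\Lambda(x)=\begin{cases}|x|^2/2&\text{if }|x|\le L\\ L|x|-L^2/2&\text{if }|x|>L,\end{cases}\qquad \psi(x)=\nabla\Lambda(x)=x\min(1,L/|x|).$$

Let $f$ be the probability density proportional to $e^{-\Lambda}$. For $0<|u|\le1/(2L)$, put $\bar u=u/|u|$ and $J(x,u)=x+d\bar u$, where $d>0$ is the unique solution of

(2.4) $\quad\displaystyle\int_0^df(x+t\bar u)\,dt=|u|\,f(x+d\bar u).$

Put $J(x,0)=x$. The procedure has four steps.

1. Draw $G_0$ from $f$, independently of the data. Set $V_0=mI_q$.

2. For $i=1,\dots,n$, compute
$$C_i=V_{i-1}^{-1/2},\qquad u_i=C_i\tilde\xi_i,\qquad \varepsilon_i=Lb\|C_i\|,\qquad G_i=J(G_{i-1},u_i).$$
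Using a new random number, retain observation $i$ with probability

   (2.5) $\quad\dfrac{1-\varepsilon_i}{1+u_i'\psi(G_i)}.$

   Set $D_i=1$ if it is retained and $D_i=0$ otherwise. Set $V_i=V_{i-1}+D_i\tilde\xi_i\tilde\xi_i'/(1-\varepsilon_i)$.

3. Let $S^*$ be the vector with the direction of $G_n$ and length $F_{\mathcal N}^{-1}[F_G(|G_n|)]$, where $F_{\mathcal N}$ and $F_G$ are the distribution functions of $|\mathcal N|$ and $|G_0|$.

4. Let $\mathcal R=\{(i,O_i):D_i=1\}$ be the retained sample. Compute $T^*$ and $\hat\Omega^*$ like $T_n$ and $\hat\Omega$, using means and covariances of $\mathcal R$ and keeping the factor $n^{1/2}$. Reject $H_0$ with probability $\varphi(S^*,T^*,\hat\Omega^*)$.

Because $V_{i-1}\ge mI_q$, we have $|u_i'\psi(x)|\le L|u_i|\le\varepsilon_i\le1/2$. Thus $G_i$ is well defined, and (2.5) lies in $[0,1]$.

A heuristic explains how nearly the whole sample can be independent of its own sum. Suppose the standardized partial sums of the $\xi_i$ resemble a Brownian motion $B(t)$. Rule (2.5) tends to discard observations that agree in direction with the current sum. The retained partial sums then resemble $B(t)-\int_0^tB(s)s^{-1}ds$. On $[0,1]$, this is a Brownian motion that is independent of $B(1)$ (Jeulin and Yor 1990).

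## 3. MAIN RESULTS

The first result is non-asymptotic.

<u>Assumption 1</u>: $O_1,\dots,O_n$ are independent, not necessarily identically distributed, and $E\xi_i=0$ for each $i$.

Let $\Pi$ be the distribution that $\mathcal R$ would have if (2.5) were replaced by $1-\varepsilon_i$. Under $\Pi$, each observation is retained or discarded without being looked at. Define

(3.1) $\quad\displaystyle\delta=\frac1{4Lb}\sum_{i=1}^n\big|E[\xi_i1(|\xi_i|>b)]\big|.$

<u>Theorem 3.1</u>: Let Assumption 1 hold. For all $n$, $q$, $b$, and $L$, the total variation distance between the distribution of $(S^*,\mathcal R)$ and $N(0,I_q)\times\Pi$ is at most $\delta$. In particular, if $\delta=0$, then

$$S^*\sim N(0,I_q)\quad\text{and}\quad S^*\text{ is independent of }\mathcal R.$$

If $0\le\varphi\le1$ and $E\varphi(\mathcal N,r)=\alpha$ for every value $r$ of $\mathcal R$, then

(3.2) $\quad|E\varphi(S^*,\mathcal R)-\alpha|\le\delta$. ∎

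In the quantile model, $\delta=0$ can always be arranged by using $Z1(|Z|\le b)$ as the instrument. In the mean model, the same device works whenever $|U|$ has a known bound, as in a linear model for a binary outcome and a binary treatment.

When $\delta=0$, the investigator may use $\mathcal R$ in any way. It can be used to select among the $q$ instruments, estimate the first stage by any method, choose the test, or decide from a first-stage $F$ statistic whether to test at all. The rejection probability conditional on these choices remains $\alpha$.

For unbounded moments, (3.2) involves only the tail beyond $b$. Assumption 3 of Horowitz (2018) implies that each component of $\xi$ satisfies $E\xi_j^{2r}\le\ell^{r-1}r!$ for $r\ge3$ and a constant $\ell$. Then $E|\xi|^{2r}\le q^r\ell^{r-1}r!$, so $\delta\le n(4L\ell)^{-1}(q\ell r/b^2)^r$. Taking $r=\lfloor b^2/(3q\ell)\rfloor$ gives

(3.3) $\quad\displaystyle\delta\le\frac n{L\ell}\exp\Big(-\frac{b^2}{3q\ell}\Big)\qquad\text{if }b^2\ge9q\ell.$

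The second result shows that nothing is lost to first order. The quantities $q$, $b$, $L$, and the distribution of the data may depend on $n$. Define $\mu=E\xi$ and

$$r_n=e^{-L^2/8}+\frac{q^{1/2}Lb+q^{3/2}\log n}{n^{1/2}},\qquad \rho_n=\frac{(Lb)^{1/2}}{n^{1/4}}.$$

<u>Assumption 2</u>: (i) The observations are a random sample from a distribution $P_n$. (ii) For a constant $\kappa$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and $E|\xi|^4\le\kappa q^2$. (iii) $nP_n(|\xi|>b)\to0$.

<u>Assumption 3</u>: $L^2/q\to\infty$ and $r_n\to0$.

<u>Assumption 4</u>: $n|\mu|^2\le\kappa$.

Assumption 4 covers the null hypothesis, local alternatives with strong instruments, and fixed alternatives with weak ones. Let $K_n=\sum_i(1-D_i)$ be the number of discarded observations.

<u>Theorem 3.2</u>: Let Assumptions 2-4 hold. Then:

(i) $|S^*-S_n|=O_p(r_n)$.

(ii) $K_n=O_p(Lb\,n^{1/2})$.

(iii) If $w_i=w_n(O_i)$ is scalar with $Ew=0$ and $Ew^2\le1$, then
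$$n^{-1/2}\sum_{i=1}^n(1-D_i)w_i=O_p(|Ew\xi|+\rho_n).$$

(iv) If Assumption 4 is replaced by the condition that $P_n$ is fixed and $\mu\ne0$, then $|S^*|\to^p\infty$. ∎

Part (iii) says that discarding alters a sample mean appreciably only through its correlation with $\xi$. That is the component which $T_n$ removes. Part (iv) shows that the exact AR test is consistent.

<u>Corollary 3.1</u>: Let Assumptions 2-4 hold. Let $q$ and the dimension of $v$ be fixed, and let $E|v|^4\le\kappa$. Then:

(i) $T^*-T_n=O_p(\rho_n)$ and $\hat\Omega^*-\hat\Omega=O_p(n^{-1/2})$.

(ii) If $(S_n,T_n,\hat\Omega)$ has a limiting distribution under which $\varphi$ is almost surely continuous, then $\varphi(S^*,T^*,\hat\Omega^*)-\varphi(S_n,T_n,\hat\Omega)\to^p0$.

(iii) If the eigenvalues of $\Omega$ are bounded away from zero, then each test in (2.3) and its starred version reach the same decision with probability approaching 1. No restriction on $n^{1/2}Ev$ is needed. ∎

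Thus, a conditional test covered by the corollary passes its limiting power function, and any optimality property of that function, to its exact version.

If $q$ and $b$ are fixed and $L=2(\log n)^{1/2}$, then $r_n=O(n^{-1/2}\log n)$. If $b^2=O(q)$, Assumption 3 can be satisfied whenever $q^3(\log n)^2/n\to0$. For fixed $q$, it also permits $L=\log n$ and $b=n^{1/2}/(\log n)^2$. With that choice, (3.3) gives an ERP of at most $\exp[-cn/(\log n)^4]$ for some $c>0$ and all large $n$.

## 4. FUNCTIONAL CONDITIONING STATISTICS AND EXOGENOUS COVARIATES

### 4.1 *Quantile and Other Nonlinear Models*

In a weakly identified nonlinear model, Andrews and Mikusheva (2016) condition on a process. Let $v(O,\theta)$ be the moment function evaluated at $\theta$ in place of $\theta_0$, and let $T_n(\theta)$ and $T^*(\theta)$ be the resulting statistics. The process $T^*(\cdot)$ is a function of $\mathcal R$, so Theorem 3.1 applies without change. The next result shows that it is asymptotically the usual conditioning process.

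<u>Theorem 4.1</u>: Let Assumptions 2-4 hold with $q$ fixed. Suppose that, as $\theta$ varies, each component of $v(\cdot,\theta)$ ranges over a fixed, uniformly bounded, pointwise measurable VC-subgraph class. Then $\sup_\theta|T^*(\theta)-T_n(\theta)|\to^p0$. ∎

The boundedness and VC conditions hold, for example, in linear quantile IV models with bounded instruments.

### 4.2 *Exogenous Covariates*

Any composite hypothesis can be tested conservatively by projection, as in Horowitz (2018). Coefficients of exogenous covariates that enter a mean model linearly can be eliminated without conservatism. Let

(4.1) $\quad Y=g(X,\theta)+W'\beta+U;\qquad E(ZU)=0,\quad E(WU)=0,$

where $W$ is $p\times1$, $Z$ contains the excluded instruments, and $\beta$ is unknown. Put $y=Y-g(X,\theta_0)$.

Divide the sample into $\lfloor n/k\rfloor$ blocks of size $k>p$, and discard any remainder. For a block with data matrices $\mathbf y,\mathbf Z,\mathbf W$, let $\mathbf M$ be the projection onto the orthogonal complement of the columns of $\mathbf W$. Define

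(4.2) $\quad\displaystyle\xi^B=\frac{k^{1/2}\det(\mathbf W'\mathbf W)}{k(k-1)\cdots(k-p)}\,\mathbf Z'\mathbf M\mathbf y.$

Apply the procedure of Section 2.3 with blocks in place of observations. Let $\xi^\circ=\tilde Z\tilde y$, where $\tilde Z$ and $\tilde y$ are the residuals from the population regressions of $Z$ and $y$ on $W$.

<u>Theorem 4.2</u>: Let the data be a random sample, and let $|(y,Z',W')|$ have a known bound.

(i) $|\xi^B|\le b_0k^{1/2}$ for a known constant $b_0$. With $b=b_0k^{1/2}$, Theorem 3.1 holds under $H_0$ with $\delta=0$ for every $\beta$.

(ii) Let $p$, $q$, and the bound be fixed. Let the eigenvalues of $EWW'$ and $\operatorname{cov}(\xi^\circ)$ be bounded away from zero, and let $E\xi^\circ=O(n^{-1/2})$. If $k\to\infty$, $L\to\infty$, and $Lk=o(n^{1/2})$, then
$$S^*=\operatorname{cov}(\xi^\circ)^{-1/2}n^{-1/2}\sum_{i=1}^n\xi_i^\circ+o_p(1).$$
The fraction of observations discarded is $o_p(1)$, and the sum in Theorem 3.2(iii) is $O_p(|Ew\xi^\circ|)+o_p(1)$. ∎

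## 5. THE COST OF EXACT INDEPENDENCE

Let $q$ and $b$ be fixed. Assumption 3 allows $L$ to diverge arbitrarily slowly. Therefore, for any $a_n\to\infty$, the procedure achieves

$$S^*-S_n\to^p0,\qquad K_n=O_p(a_nn^{1/2}),\qquad T^*-T_n=O_p(a_nn^{-1/4}).$$

The next theorem shows that the factor $a_n$ cannot be removed. Its second part applies to all methods, including those that discard nothing. That part uses the model

(5.1) $\quad Y=\theta X+U,\qquad Z=1,\qquad X=B\cdot1(U=1),\qquad\theta=\theta_0=0.$

Here $U$ and $B$ are independent with values $\pm1$, $EU=0$, and $v=X$. The unknown parameter $\pi=EB$ measures the strength of the instrument.

<u>Theorem 5.1</u>: (i) Let the data be a random sample from a fixed distribution with $\xi$ bounded, $E\xi=0$, and $\Sigma$ nonsingular. Suppose any procedure returns $S^*\sim N(0,I_q)$ and a subsample of size $n-K_n$ that is independent of $S^*$. If $S^*-S_n\to^p0$, then $K_n/n^{1/2}\to^p\infty$.

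(ii) In model (5.1), let $S^*$ and $T^*$ be any randomized statistics such that $S^*$ is $N(0,1)$ and independent of $T^*$ for every $n$ and every $\pi\in(-1,1)$. If $S^*-S_n\to^p0$ at $\pi=0$, then $n^{1/4}(T^*-T_n)$ is not bounded in probability at $\pi=0$ along any subsequence. ∎

Finally, boundedness cannot be replaced by a tail condition if the ERP is to be exactly zero. The following fact is essentially due to Bahadur and Savage (1956) and Hoeffding (1977).

<u>Proposition 5.1</u>: Let a test be based on a random sample of a scalar $\xi$. Suppose it rejects with probability $\alpha$ whenever $E\xi=0$, $E\xi^2\ge1/2$, and $E\exp(\xi^2)\le3$. Then it rejects with probability $\alpha$ under every finitely supported distribution, whatever its mean. ∎

## 6. CONCLUSIONS

Exact conditional inference with weak instruments does not require normal errors, a known covariance matrix, or a model of the first stage. Independent observations and a bounded moment function suffice, and the cost is a little more than $n^{1/2}$ observations in the conditioning statistic.

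The method has limitations. It is randomized, as any exactly similar test must generally be with discrete data, and it depends on the order of the observations. Under the conditions of Corollary 3.1(iii), neither affects the decision asymptotically. The power results are first order, and numerical performance is not studied here. The restriction on the growth of $q$, which is needed only for the power results, is not claimed to be sharp.

## 7. APPENDIX: PROOFS OF THEOREMS

In this section, $G$ denotes a random vector with density $f$. The function $\psi$ is the projection onto a ball of radius $L$, so $|\psi|\le L$ and $\psi$ has Lipschitz constant 1.

<u>Lemma 7.1</u>: (i) For $|u|\le1/(2L)$, $J(\cdot,u)$ is well defined, and $J(G,u)$ has density $f_u=(1+u'\psi)f$.

(ii) $E|B\psi(G)|^2\le\|B\|_F^2$ for any matrix $B$ with $q$ columns.

(iii) If $L\ge4q^{1/2}$, then $E[|G|1(|G|>L)]\le2e^{-L^2/8}$. If also $G_n$ has density $f$, then $E|S^*-G_n|\le2e^{-L^2/8}$.

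<u>Proof</u>: (i) We have $f_u=f-u'\nabla f\ge f/2>0$. Hence $f_u$ and $f$ have the same integral over every line parallel to $u$. Equation (2.4) is equivalent to

$$\int_{-\infty}^df_u(x+t\bar u)\,dt=\int_{-\infty}^0f(x+t\bar u)\,dt.$$

The left side is continuous and strictly increasing in $d$. It is smaller than the right side at $d=0$ and larger as $d\to\infty$. Thus, there is a unique solution, and it is positive. On each line, $J$ is the quantile transformation from $f$ to $f_u$. Fubini's theorem completes the argument.

(ii) Integration by parts gives $E\psi(G)\psi(G)'=E\nabla\psi(G)\le I_q$.

(iii) Because $\Lambda(x)\le|x|^2/2$, we have $\int e^{-\Lambda}\ge(2\pi)^{q/2}$. For $|x|>L$, we have $\Lambda(x)\ge L|x|/2$ and $|x|\le(8/L)e^{L|x|/8}$, so
$$|x|e^{-\Lambda(x)}\le2e^{-L^2/8}e^{-L|x|/4}.$$
The inequality $|x|\ge q^{-1/2}\sum_j|x_j|$ gives $\int e^{-L|x|/4}dx\le(8q^{1/2}/L)^q\le(2\pi)^{q/2}$. This proves the first claim.

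The ratio of $f$ to the standard normal density is nondecreasing in $|x|$ and is at most 1 for $|x|\le L$. Therefore $|S^*|\le|G_n|$, and
$$E|S^*-G_n|=E|G|-E|\mathcal N|\le E[|G|1(|G|>L)].\qquad\text{Q.E.D.}$$

<u>Proof of Theorem 3.1</u>: Let $\mathcal R_i$ be the retained sample after step $i$, and let $\Pi_i$ be its distribution under $\Pi$. The quantities $C_i$ and $\varepsilon_i$ are functions of $\mathcal R_{i-1}$, and $O_i$ is independent of $(G_{i-1},\mathcal R_{i-1})$. Hence, step $i$ is a Markov kernel from $(G_{i-1},\mathcal R_{i-1})$ to $(G_i,\mathcal R_i)$.

Apply this kernel to the distribution $f\times\Pi_{i-1}$, and condition on $\mathcal R_{i-1}$ and $O_i$. By Lemma 7.1(i), $G_i$ has density $(1+u_i'\psi)f$. By (2.5), the joint density of $(G_i,D_i)$ is

(7.1) $\quad(1-\varepsilon_i)f(x)\ \text{ on }D_i=1,\qquad[\varepsilon_i+u_i'\psi(x)]f(x)\ \text{ on }D_i=0.$

The first expression does not involve $O_i$. In the second case, $O_i$ is not part of $\mathcal R_i$ and is integrated out. This gives
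$$\varepsilon_if(x)+(C_iE\tilde\xi_i)'\psi(x)f(x).$$
Without the last term, the resulting distribution would be exactly $f\times\Pi_i$. By Lemma 7.1(ii) and $\|C_i\|\le1/(2Lb)$, that term contributes at most
$$\tfrac12E|(C_iE\tilde\xi_i)'\psi(G)|\le|E\tilde\xi_i|/(4Lb)$$
to the total variation distance.

Markov kernels do not increase total variation distance, and $E\tilde\xi_i=-E[\xi_i1(|\xi_i|>b)]$. By induction, the distribution of $(G_n,\mathcal R)$ is within $\delta$ of $f\times\Pi$. Step 3 of the procedure maps $f$ to $N(0,I_q)$. Q.E.D.

<u>Lemma 7.2</u>: Let $L|u|\le\varepsilon\le1/2$, and put $\eta(x,u)=|u|^2+[u'\psi(x)]^2$. With absolute constants in the remainders,

(7.2) $\quad J(x,u)=x+u-\tfrac12uu'\psi(x)+O[|u|\eta(x,u)],$

(7.3) $\quad\displaystyle1-\frac{1-\varepsilon}{1+u'\psi[J(x,u)]}=\varepsilon+(1-\varepsilon)u'\psi(x)+O[\eta(x,u)].$

The left side of (7.3) is at most $2\varepsilon$, and $E\eta(G,u)\le2|u|^2$.

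<u>Proof</u>: Put $x^+=J(x,u)$ and $h=\bar u'\psi(x)$. Equation (2.4) reads
$$|u|=\int_0^d\exp[\Lambda(x^+)-\Lambda(x^+-t\bar u)]\,dt.$$
The exponent lies in $[-Lt,Lt]$. Hence $L|u|\ge1-e^{-Ld}$, so $e^{-Ld}\ge1/2$. The integrand therefore lies in $[1/2,2]$, and $d\le2|u|\le1$.

By the Lipschitz property of $\psi$, the exponent differs from $ht$ by at most $t\cdot d$. Expanding the exponential gives
$$|u|=d+hd^2/2+O[|u|^3(1+h^2)].$$
Because $|h||u|\le1/2$, it follows that $d-|u|=O[|u|^2(1+|h|)]$. Substitution yields $d=|u|-h|u|^2/2+O[|u|^3(1+h^2)]$, which is (7.2).

Next, $z=u'\psi(x^+)$ satisfies $|z|\le\varepsilon$ and $|z-u'\psi(x)|\le2|u|^2$. The expansion $(1+z)^{-1}=1-z+O(z^2)$ gives (7.3), and the left side is at most $1-(1-\varepsilon)/(1+\varepsilon)\le2\varepsilon$. The last claim follows from Lemma 7.1(ii). Q.E.D.

The next proof uses the inequality of Chow (1960). If $\mathcal X_i$ is a nonnegative submartingale with $\mathcal X_0=0$, and $c_1\ge c_2\ge\dots>0$, then
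$$P\Big(\max_ic_i\mathcal X_i\ge1\Big)\le\sum_ic_iE(\mathcal X_i-\mathcal X_{i-1}).$$
The symbol $\lesssim$ denotes inequality for all large $n$ up to a factor that does not depend on $n$ or $i$. Put $m_i=m+i$.

<u>Proof of Theorem 3.2</u>:

*Step 1: Reduction to a bounded null distribution.* Put $\tilde\mu=E\tilde\xi$ and $\tilde\Sigma=E\tilde\xi\tilde\xi'$. Assumptions 2 and 4 and the Cauchy-Schwarz inequality give $|\tilde\mu|\lesssim n^{-1/2}$ and $\|\tilde\Sigma-\Sigma\|\lesssim qn^{-1/2}\to0$. Hence $\lambda=\tilde\Sigma^{-1}\tilde\mu$ satisfies $|\lambda|\lesssim n^{-1/2}$ and $b|\lambda|\to0$. Define a distribution $Q_n$ by
$$l=\frac{dQ_n}{dP_n}=\frac{1(|\xi|\le b)(1-\lambda'\xi)}{P_n(|\xi|\le b)-\lambda'\tilde\mu}.$$
The denominator is $1-O(1/n)$. For large $n$, we have $|l-1|\le1$,
$$E(l-1)^2\lesssim1/n,\qquad\text{and}\qquad E[1(|\xi|\le b)/l]\le1+O(1/n).$$
For any event $\mathcal A$ determined by the data and the auxiliary random numbers, the Cauchy-Schwarz inequality gives
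$$P_n^n(\mathcal A)\le nP_n(|\xi|>b)+[1+O(1/n)]^{n/2}Q_n^n(\mathcal A)^{1/2}.$$
Thus, $O_p$ and $o_p$ statements under $Q_n$ also hold under $P_n$.

Under $Q_n$, we have $|\xi|\le b$ and $E\xi=0$. The covariance matrix of $\xi$ changes by $O(qn^{-1/2})$, so Assumption 2 holds with a larger $\kappa$. In particular, $b^2\ge\operatorname{tr}\Sigma\gtrsim q$. Therefore $q\lesssim Lb$ and $q^2/m\to0$.

For $w$ as in part (iii), we have $E_{Q_n}w^2\le2$ and $|E_{Q_n}w|\lesssim n^{-1/2}$. By Hölder's inequality,
$$|E_{Q_n}w\xi-E_{P_n}w\xi|\le[E|\xi|^4\,E(l-1)^4]^{1/4}\lesssim q^{1/2}n^{-1/4}\lesssim\rho_n.$$
It therefore suffices to work under $Q_n$. In Steps 2-4, all expectations and $\Sigma$ refer to $Q_n$.

*Step 2: The matrices $C_i$.* The proof of Theorem 3.1 shows that $G_{i-1}$, $\mathcal R_{i-1}$, and $O_i$ are mutually independent, that $G_{i-1}$ has density $f$, and that $P(D_i=1\mid\mathcal R_{i-1},O_i)=1-\varepsilon_i$.

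Put $A_i=(mI_q+i\Sigma)^{1/2}$ and $M_i=V_i-A_i^2$. The eigenvalues of $A_{i-1}^2$ and $A_i^2$ are of exact order $m_i$. The sequence $M_i$ is a martingale with respect to $\sigma(\mathcal R_i)$, and $E\|M_i-M_{i-1}\|_F^2\le2E|\xi|^4\lesssim q^2$.

Let $\chi_i$ be the indicator that $\|M_{i-1}\|_F$ is at most half the smallest eigenvalue of $A_{i-1}^2$. Chow's inequality applied to $\|M_i\|_F^2$ gives

(7.4) $\quad P(\chi_i=0\text{ for some }i)\lesssim\sum_iq^2/m_i^2\le q^2/m\to0.$

When $\chi_i=1$, we have $\|C_i\|\lesssim m_i^{-1/2}$.

A function with Lipschitz constant $c$ on an interval has Lipschitz constant $c$ in the Frobenius norm on symmetric matrices with eigenvalues in that interval. This follows by expressing the difference in the two eigenbases. Apply this fact to $t^{-1/2}$, and note that $V_{i-1}-A_i^2=M_{i-1}-\Sigma$. Then $\Delta_i=\|C_i-A_i^{-1}\|_F$ satisfies

(7.5) $\quad E\chi_i\Delta_i^2\lesssim m_i^{-3}E\|M_{i-1}-\Sigma\|_F^2\lesssim q^2/m_i^2.$

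*Step 3: Part (i).* Let $\mathcal F_i$ be generated by $G_0$ and $\{O_j,D_j:j\le i\}$. Put $\psi_i=\psi(G_{i-1})$. By (7.2),
$$A_iG_i-A_{i-1}G_{i-1}=\xi_i+\zeta_{1i}+\dots+\zeta_{5i},$$
where
$$\begin{aligned}
\zeta_{1i}&=(A_iC_i-I_q)\xi_i,\\
\zeta_{2i}&=-\tfrac12A_iC_i(\xi_i\xi_i'-\Sigma)C_i\psi_i,\\
\zeta_{3i}&=(A_i-A_{i-1}-\tfrac12A_iC_i\Sigma C_i)\psi_i,\\
\zeta_{4i}&=(A_i-A_{i-1})(G_{i-1}-\psi_i),
\end{aligned}$$
and $|\zeta_{5i}|\lesssim\|A_i\||u_i|\eta(G_{i-1},u_i)$. By (7.4), each term may be multiplied by $\chi_i$.

The terms $\chi_i\zeta_{1i}$ and $\chi_i\zeta_{2i}$ are martingale differences with respect to $\mathcal F_i$. Inequality (7.5) gives $E\chi_i|\zeta_{1i}|^2\lesssim q^2/m_i$. Independence and Lemma 7.1(ii) give the same bound for $\zeta_{2i}$. Both sums are therefore $O_p[q(\log n)^{1/2}]$.

For the third term, $A_i-A_{i-1}=\Sigma(A_i+A_{i-1})^{-1}$. This differs from $\frac12\Sigma A_i^{-1}$ by $O(m_i^{-3/2})$ in operator norm. In addition,
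$$A_iC_i\Sigma C_i-\Sigma A_i^{-1}=(A_iC_i-I_q)\Sigma C_i+\Sigma(C_i-A_i^{-1}),$$
which has Frobenius norm $\lesssim\Delta_i$ when $\chi_i=1$. By (7.5) and Lemma 7.1(ii), $E\chi_i|\zeta_{3i}|\lesssim q/m_i$.

Lemma 7.1(iii) gives $E|\zeta_{4i}|\lesssim m_i^{-1/2}e^{-L^2/8}$. Lemma 7.2 and independence give $E\chi_i|\zeta_{5i}|\lesssim E|\xi|^3/m_i\lesssim q^{3/2}/m_i$. Finally, $|A_0G_0|=O_p(q^{1/2}Lb)$. Summing over $i$ yields
$$A_nG_n=\sum_{i=1}^n\xi_i+O_p(n^{1/2}r_n).$$

Now $|\sum_i\xi_i|=O_p[(nq)^{1/2}]$, $\|A_n^{-1}-(n\Sigma)^{-1/2}\|\lesssim mn^{-3/2}$, and $q^{1/2}m/n\lesssim r_n^2$. Hence
$$G_n=(n\Sigma)^{-1/2}\sum_{i=1}^n\xi_i+O_p(r_n).$$
The same expansion holds for $S_n$ because $\|\hat\Sigma-\Sigma\|_F=O_p(qn^{-1/2})$. Lemma 7.1(iii) completes the proof of part (i).

*Step 4: Parts (ii) and (iii).* We have
$$E\sum_i\chi_i(1-D_i)=E\sum_i\chi_i\varepsilon_i\lesssim Lb\sum_im_i^{-1/2}\lesssim Lb\,n^{1/2}.$$
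Together with (7.4), this proves part (ii).

Put $\omega_i=\chi_i(1-D_i)w_i$. By Lemma 7.2, $\sum_iE\omega_i^2\le2\sum_iE\chi_i\varepsilon_iw_i^2\lesssim Lb\,n^{1/2}$. Therefore
$$n^{-1/2}\sum_i[\omega_i-E(\omega_i\mid\mathcal F_{i-1})]=O_p(\rho_n).$$
By (7.3), independence, and Lemma 7.1(ii),
$$E|E(\omega_i\mid\mathcal F_{i-1})|\lesssim m_i^{-1/2}(Lb|Ew|+|Ew\xi|)+m_i^{-1}E(|w||\xi|^2).$$
Sum over $i$ and divide by $n^{1/2}$. The result is $\lesssim\rho_n^2+|Ew\xi|+qn^{-1/2}\log n$. Here $\rho_n\to0$, and the last term is $O(\rho_n)$ because $q\lesssim Lb$ and $q^3\lesssim n$. This proves part (iii).

*Step 5: Part (iv).* Expectations now refer to the fixed distribution of the data. We have $\tilde\mu\to\mu$, $\tilde\Sigma\to\Sigma_1=E\xi\xi'$, $m\to\infty$, $m=o(n)$, and $L\lesssim m^{1/2}$. By (2.5),
$$\tilde\Sigma/(1+\varepsilon_i)\le E(V_i-V_{i-1}\mid\mathcal F_{i-1})\le\tilde\Sigma/(1-\varepsilon_i).$$
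By Chow's inequality, the martingale part of $V_i$, divided by $m_i$, is $o_p(1)$ uniformly in $i$. Hence, with probability approaching 1, $\|C_i\|\lesssim m_i^{-1/2}$ for all $i$.

On this event, $\sum_i\varepsilon_i=o(n)$. Thus $\max_i\|V_i-i\Sigma_1\|=o_p(n)$, and a Riemann sum argument gives $n^{-1/2}\sum_iC_i\to^p2\Sigma_1^{-1/2}$. The martingale $\sum_iC_i(\tilde\xi_i-\tilde\mu)$ is $O_p[(\log n)^{1/2}]$. By (7.2),
$$\Big|G_n-G_0-\sum_iu_i\Big|\lesssim L\sum_i|u_i|^2=O_p[m^{1/2}\log(1+n/m)]=o_p(n^{1/2}).$$
Consequently, $n^{-1/2}G_n\to^p2\Sigma_1^{-1/2}\mu\ne0$. Because $F_G\to F_{\mathcal N}$ pointwise as $L\to\infty$, it follows that $|S^*|\to^p\infty$. Q.E.D.

<u>Proof of Corollary 3.1</u>: (i) Let $\bar w^*$ be the mean of $w$ over $\mathcal R$. For any centered $w$ with bounded variance, Theorem 3.2(ii)-(iii) gives

(7.6) $\quad n^{1/2}(\bar w^*-\bar w)=O_p(|Ew\xi|+\rho_n)=O_p(1).$

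Apply this to the centered components of $\xi$ and $v$ and their centered products. Then $\hat\Omega^*-\Omega$ and $\bar\xi^*$ are $O_p(n^{-1/2})$, as are their full-sample counterparts.

Put $w=v-Ev-\Gamma\Sigma^{-1}(\xi-\mu)$ and $t_n=n^{1/2}(Ev-\Gamma\Sigma^{-1}\mu)$. Then

(7.7) $\quad T^*=t_n+n^{1/2}\bar w^*-[\hat\Gamma^*(\hat\Sigma^*)^{-1}-\Gamma\Sigma^{-1}]n^{1/2}\bar\xi^*.$

The same identity holds for $T_n$ without stars. The last term is $O_p(n^{-1/2})$ in both cases. Because $Ew\xi'=0$, (7.6) proves part (i).

(ii) This follows from part (i), Theorem 3.2(i), and the continuous mapping theorem.

(iii) Every subsequence has a further subsequence along which $\Omega$ and $n^{1/2}\mu$ converge, and $t_n$ either converges or diverges with a convergent direction. By (7.7) and the Lyapunov central limit theorem, $S_n$ and $T_n-t_n$ converge jointly to independent nonsingular normal vectors. Hence $(S_n,\nu,\tau)$ and its starred version converge jointly to the same limit, with $\tau$ taking values in $[0,\infty]$. The first component of the limit has a density and is independent of the others.

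The statistics (2.3) are continuous in $(S_n,\nu,\tau)$ if $LR$ is defined to be $LM$ at $\tau=\infty$. Their conditional null distributions are continuous. Therefore, their $p$-values are continuous functions, and the limiting $p$-values have no atom at $\alpha$. Q.E.D.

<u>Proof of Theorem 4.1</u>: By Step 1 above, we may work under $Q_n$. Replace each discarded observation by a new independent draw. By Theorem 3.1, the completed sample is a random sample from $Q_n$. Conditioning on $\mathcal R$ and applying Jensen's inequality gives

(7.8) $\quad\displaystyle E\sup_{h}\Big|\sum_iD_ih(O_i)\Big|\le E\sup_h\Big|\sum_ih(O_i)\Big|$

for any class of centered functions $h$.

We use three facts about VC-subgraph classes (van der Vaart and Wellner 1996, Theorems 2.6.7, 2.8.3, and 2.14.1):

1. The supremum of the empirical process has $L_2$ norm at most a constant times that of the envelope.
2. A bounded class has $L_2(Q)$ covering numbers that are bounded uniformly in $Q$.
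3. The empirical process of a bounded class is asymptotically equicontinuous uniformly in $Q$. By the first fact, this also holds in mean.

By (7.8), the resulting bounds on expectations apply to the retained sample too.

Multiplication by a fixed function preserves the VC-subgraph property. The first fact therefore shows that $\hat\Gamma(\theta)$ and $\hat\Gamma^*(\theta)$ are uniformly consistent. By (7.7), uniformly in $\theta$,
$$T^*(\theta)-T_n(\theta)=n^{1/2}[\bar w^*(\theta)-\bar w(\theta)]+o_p(1).$$
The process on the right is asymptotically equicontinuous. This follows from the third fact, because $\Gamma(\theta)$ is Lipschitz in the $L_2(Q_n)$ distance between the functions $v(\cdot,\theta)$, and $n^{1/2}\bar\xi$ and $n^{1/2}\bar\xi^*$ are $O_p(1)$. By (7.6), the process is $o_p(1)$ on any net with a bounded number of points. The second fact completes the proof. Q.E.D.

<u>Proof of Theorem 4.2</u>: (i) The $j$'th component of $\det(\mathbf W'\mathbf W)\mathbf Z'\mathbf M\mathbf y$ equals
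$$\det\Big[\sum_i(W_i',Z_{ij})'(W_i',y_i)\Big],$$
where the sum is over the block. By the Cauchy-Binet formula, $k^{-1/2}\xi_j^B$ is a U-statistic of order $p+1$. Its kernel has a known bound, and its mean is $\det E[(W',Z_j)'(W',y)]$. Under $H_0$, the last column of this matrix is a linear combination of the others. Hence $E\xi^B=0$, and Theorem 3.1 applies.

(ii) Put $c=\det(EWW')$. The U-statistic estimates the functional $cE\xi^\circ$, whose influence function is $c(\xi^\circ-E\xi^\circ)+O(|E\xi^\circ|)$. The Hoeffding decomposition gives
$$\xi^B=ck^{-1/2}\sum_i\xi_i^\circ+\zeta^B,\qquad E\zeta^B=0,\qquad E|\zeta^B|^2=O(1/k).$$
Hoeffding's exponential inequality for U-statistics shows that $E|\xi^B|^4$ is bounded. Thus, Assumptions 2-4 hold for the $\lfloor n/k\rfloor$ blocks.

Apply Theorem 3.2, using $w^B=k^{-1/2}\sum_iw_i$ in its part (iii), and note that $Ew^B\xi^B=cEw\xi^\circ+O(k^{-1/2})$. The independent remainders $\zeta^B$ and the fewer than $k$ leftover observations contribute $o_p(1)$ to the normalized sums. Q.E.D.

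<u>Proof of Theorem 5.1</u>: (i) Let $S^\dagger$ be $(n\Sigma)^{-1/2}$ times the sum of the retained $\xi_i$. For a constant $c$,
$$|S^*-S^\dagger|\le cK_nn^{-1/2}+o_p(1).$$
Fix $t>0$. The vector $S^\dagger$ and the event $\mathcal A_n=\{K_n\le tn^{1/2}\}$ are determined by the subsample. By independence,
$$P(\mathcal A_n)\le P(\mathcal A_n)\sup_xP(|\mathcal N-x|\le ct+1)+o(1).$$
The supremum is less than 1, so $P(\mathcal A_n)\to0$.

(ii) Put $\bar S=n^{-1/2}\sum_jU_j$ and $\bar T=n^{-1/2}\sum_jX_j$. At $\pi=0$, we have $S_n-\bar S\to^p0$ and $T_n-\bar T=O_p(n^{-1/2})$. Suppose the conclusion is false. Then along a subsequence, with $\Xi_n=n^{1/4}(T^*-\bar T)$,
$$(S^*,\bar S,\Xi_n)\to^d(\mathcal N,\mathcal N,\Xi)$$
for some real random variable $\Xi$.

Fix $\omega\ne0$ and a bounded continuous function $h$ with $Eh(\mathcal N)=0$. Let $\mathrm i$ denote the imaginary unit. The likelihood ratio of $\pi$ to 0 is $\prod_j(1+\pi X_j)$. Exact normality and independence imply that
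$$E_0\Big[h(S^*)\exp(-\mathrm i\omega n^{1/4}T^*)\prod_{j=1}^n(1+\pi X_j)\Big]=0$$
for all $\pi\in(-1,1)$. The left side is a polynomial in $\pi$, so it vanishes for every complex $\pi$.

Take $\pi=\mathrm i\tan s$, where $s=\omega n^{-1/4}$. Because $X_j\in\{-1,0,1\}$,
$$1+\pi X_j=e^{\mathrm isX_j}(\cos s)^{-X_j^2}.$$
Moreover, $\sum_jX_j^2=(n+n^{1/2}\bar S)/2$. After a constant factor is removed,
$$E_0[h(S^*)\exp(-\mathrm i\omega\Xi_n+c_n\bar S)]=0,\qquad c_n=-\tfrac12n^{1/2}\log\cos s\to\omega^2/4.$$
The integrand is uniformly integrable because $E_0\exp(2c_n\bar S)\le\exp(2c_n^2)$. Passing to the limit gives
$$E[h(\mathcal N)e^{\omega^2\mathcal N/4}E(e^{-\mathrm i\omega\Xi}\mid\mathcal N)]=0.$$

This holds for every such $h$, so $e^{\omega^2\mathcal N/4}E(e^{-\mathrm i\omega\Xi}\mid\mathcal N)$ is almost surely constant. Its modulus is at most $e^{\omega^2\mathcal N/4}$, which is arbitrarily small with positive probability. The constant is therefore zero. Hence $Ee^{-\mathrm i\omega\Xi}=0$ for all $\omega\ne0$. This contradicts the continuity of a characteristic function at zero. Q.E.D.

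<u>Proof of Proposition 5.1</u>: Let $P_0$ be uniform on $\{-1,1\}$, and let $P$ be finitely supported with mean zero. The rejection probability under $(1-t)P_0+tP$ is a polynomial in $t$ that equals $\alpha$ for all small $t>0$. Hence it equals $\alpha$ at $t=1$. Any finitely supported distribution can be given mean zero by moving an arbitrarily small mass to a distant point. The rejection probability is continuous in total variation, so it equals $\alpha$ under that distribution too. Q.E.D.
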